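\documentclass[draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{braket,bbm,amsthm,amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{\huge Discrimination Between Two Coherent States \\ with an Unknown Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolinar's receiver attains the quantum-optimal error probability for two coherent waveforms at all times simultaneously, so it need not know when the pulse will end. We ask which other functions of the posterior can be optimized in this way, and what an unknown horizon costs otherwise. The receiver may use any quantum processing, but it is judged by the classical record that it has produced when the pulse ends. For any bounded lower semicontinuous objective that vanishes exactly at certainty, we prove that if some receiver is optimal at all horizons, then so is a Dolinar receiver, designed for a suitable prior and possibly followed by unambiguous discrimination. Under a uniform prior, such a receiver exists for the R\'enyi entropy exactly when its order is at most $1/2$ or at least $(\sqrt7-1)/2$. We then find the worst-case price of an unknown horizon, in received energy and up to an additive constant that may depend on the prior. It is a factor of exactly $3/2$ for symmetric concave objectives, and exactly $2$ for general concave objectives. Both factors are achieved without feedback and without knowing the objective. The converse rests on a further optimality property of Dolinar's receiver: it minimizes an exponentially weighted time integral of every symmetric objective that is monotone in the uncertainty.
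\end{abstract}

\section{Introduction}

Binary detection of coherent light is one of the few settings in which a simple device is known to perform the optimal quantum measurement. Let the waveform be $s_X(t)$, where $\Pr(X=1)=\pi$. We measure time by the accumulated energy of the difference $s_1-s_0$, in photons, so that the two states received by time $t$ have overlap $e^{-t/2}$. Dolinar \cite{Dolinar} showed that a photon counter with a feedback-controlled local oscillator attains the Helstrom bound \cite{Helstrom}, and Chung, Guha and Zheng \cite{CGZ} showed that it also maximizes the mutual information. The local signal does not depend on the duration of the pulse. Hence the receiver may be interrupted at any time, and its record is then as good as the best measurement designed for that time. We call such a receiver \emph{horizon-free}.

Katz, Samorodnitsky and Kochman \cite{KSK} considered the minimization of $E[g(p)]$, where $p$ is the posterior and $g$ is a symmetric objective, and compared $g$ with the Bhattacharyya parameter
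\[ b(p)=\sqrt{p(1-p)}. \]
If $g$ is convex in $b$, Dolinar's receiver is optimal. If $g$ is concave in $b$ and the prior is not too skewed, unambiguous discrimination is optimal. Neither strategy depends on the horizon, and they point out this absence of a trade-off between exploration and exploitation. For multiple copies of two pure states, the minimum-error and the unambiguous optima are likewise attained online \cite{Acin,Sentis}. Sent\'is, Mart\'inez-Vargas and Mu\~noz-Tapia \cite{Sentis} found numerical evidence that this can fail for three states. For two states, the optimal receiver with a prescribed erasure rate \cite{NU,DB} does use the pulse energy, but that leaves open whether a better design could do without it.

In this work we ask whether the absence of a trade-off is a property of the two states or of the particular objectives. We show that it belongs to the objectives, and we determine how large the trade-off can be. Our converse results apply to any quantum device, including one with a quantum memory, provided that it gets no warning before the interruption.

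Our first result is that the two strategies of \cite{KSK} are essentially the only horizon-free ones. Whenever a horizon-free receiver exists, it can be taken to be Dolinar's receiver, designed for a possibly different prior, followed by unambiguous discrimination (Theorem~\ref{thm:free}). This yields explicit criteria. For instance, in a decision problem with finitely many actions, a third action that helps at even one horizon rules out a horizon-free receiver.

Our second result concerns the remaining objectives. Let $\bar g(t)$ be the performance of a receiver at time $t$, and let $\bar g^*(T)$ be the quantum optimum for a known horizon $T$. We look for the least $K$ such that, for some $C$ and some receiver,
\begin{align}\label{eq:comp}
\bar g(KT+C)\le \bar g^*(T)\quad\text{for all } T\ge0 .
\end{align}
For every prior, the worst case is $K=3/2$ ($1.76$ dB) over symmetric concave objectives, and $K=2$ ($3$ dB) over all concave objectives (Theorem~\ref{thm:price}). The factor $3/2$ is achieved by cancelling one waveform for two thirds of the time and the other for one third. With a uniform prior, this receiver has $C<1.22$ photons.

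The converse proofs come from a single inequality, which extends the Bhattacharyya bound of \cite{KSK} from fixed times to stopping times. It implies that for every symmetric objective that increases with $b$, convex or not, Dolinar's receiver minimizes
\[ \int_0^\infty e^{t/2}\,\bar g(t)\,dt \]
(Theorem~\ref{thm:area}). When this minimum is finite, a gain over Dolinar's receiver at some horizons must therefore be repaid at others.

Finally, we show that for concave objectives, feedback and quantum memory together save at most $O(\log t)$ photons by time $t$, compared with a fixed schedule of cancellations (Theorem~\ref{thm:null}).

\section{Mathematical Background}

\subsection{Objective Functions}

\begin{defn}
An \emph{objective} is a bounded lower semicontinuous function $g:[0,1]\to[0,\infty)$ that vanishes exactly at $0$ and $1$. It is \emph{symmetric} if $g(p)=g(1-p)$, and \emph{admissible} if it is also non-decreasing on $[0,1/2]$.
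\end{defn}

An admissible objective has the form $g=\phi(b)$, with $\phi$ non-decreasing and left-continuous. Following \cite{KSK}, it is \emph{convex-admissible} (resp. \emph{concave-admissible}) if $\phi$ is convex (resp. concave). The term \emph{concave objective} always refers to concavity in $p$. The Bayes risk of any non-trivial decision problem with bounded costs is a concave objective, after subtracting an affine function. Our main example is decision with erasures, where an erasure costs $1$ and an error costs $e^a$, $a\ge0$:
\begin{align}\label{eq:ga}
g_a(p)=\min\{1,\ e^ap,\ e^a(1-p)\}.
\end{align}

We extend $g$ homogeneously by $G(u,v)=(u+v)\,g\big(v/(u+v)\big)$. If $g$ is concave then $G$ is superadditive and non-negative, hence non-decreasing in each argument. Thus, for $u_0,v_0>0$,
\begin{align}\label{eq:G}
G(u,v)\ge G(u_0,v_0)\min\{u/u_0,\ v/v_0\}.
\end{align}

\subsection{Causal Receivers}

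After a displacement, a phase shift and the change of time above, we may take $s_0\equiv0$ and $s_1\equiv1$ on $[0,\infty)$. Let $\ket{s_i^t}$ be the state of the field on $[0,t]$. These states are products over disjoint intervals, and $\braket{s_0^t|s_1^t}=e^{-t/2}$. Throughout, $0<\pi<1$ and logarithms are natural.

\begin{defn}
A \emph{causal receiver} consists of a space of records $\Omega$ with a filtration $(\cF_t)_{t\ge0}$ and, for each $t$, a positive operator-valued measure (POVM) $M_t$ on $\cF_t$ that acts on the field in $[0,t]$. We require $M_{t'}(A)=M_t(A)\otimes I$ for $A\in\cF_t$ and $t'\ge t$.
\end{defn}

This only says that what has been recorded by time $t$ cannot depend on light that arrives later. Feedback, randomization and quantum memory are all allowed. Let $P_i$ be the law of the record given $X=i$, and let $p_t=\Pr(X=1|\cF_t)$. This is a martingale with $p_0=\pi$. We write
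\[ \bar g(t)=E[g(p_t)],\qquad b^*(t)=b(\pi)e^{-t/2}, \]
and $\bar g^*(t)$ for the minimum of $E[g(p)]$ over all POVMs on $[0,t]$. A receiver is \emph{horizon-free} for $(g,\pi)$ if $\bar g(t)=\bar g^*(t)$ for all $t$. For concave $g$, the function $\bar g$ is non-increasing. In particular, the law of $p_t$ is measurable in $t$.

\begin{lemma}\label{lem:stop}
For any causal receiver and any stopping time $\sigma$ with finitely many values,
\[ E\big[e^{\sigma/2}\,b(p_\sigma)\big]\ge b(\pi). \]
\end{lemma}

\begin{proof}
For $A\in\cF_t$ let $Q(A)=e^{t/2}\braket{s_0^t|M_t(A)|s_1^t}$. By the product structure, $Q(A)$ does not change when $t$ is increased. Hence $Q$ is additive, and $Q(\Omega)=1$. By the Cauchy--Schwarz inequality,
\[ b(\pi)|Q(A)|\le e^{t/2}\,b(\pi)\sqrt{P_0(A)P_1(A)}=e^{t/2}\Pr(A)\,b\big(E[p_t|A]\big). \]
Split $A$ into finitely many events, on each of which $p_t$ lies in a short interval, and sum this bound over them. As $b$ is uniformly continuous, in the limit $b(\pi)|Q(A)|\le e^{t/2}E[b(p_t);A]$. Now sum over the events $A=\{\sigma=t\}$.
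\end{proof}

For constant $\sigma$ this is the bound $E[b(p)]\ge b^*(t)$ of \cite[Lemma 1]{KSK}, valid for every POVM on $[0,t]$. Related overlap arguments appear in sequential testing \cite{Sequential} and in the analysis of stopped feedback receivers \cite{WangLiu}.

\subsection{Dolinar-Type Receivers}

With a local signal $\ell$, the photon counts form a Poisson process of rate $(s_X+\ell)^2$. We use two families of strategies.

A \emph{nulling receiver} follows a fixed schedule. By time $t$ it has spent time $x_0(t)$ cancelling $s_1$ and time $x_1(t)$ cancelling $s_0$, where $x_0(t)+x_1(t)=t$. Any proportion can be realized by fast alternation, or by a beamsplitter and two counters. A count reveals $X$, and given $X=i$ there is no count with probability $e^{-x_i(t)}$. Hence
\begin{align}\label{eq:null}
\bar g(t)=G\big((1-\pi)e^{-x_0(t)},\ \pi e^{-x_1(t)}\big).
\end{align}
Cancelling a single waveform gives Kennedy's receiver \cite{Kennedy}. \emph{Balanced nulling}, $x_0=x_1$, is the usual unambiguous receiver. It leaves the posterior unchanged until a count occurs.

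\emph{Dolinar's receiver} $\cD(\theta)$, with design prior $\theta\in[0,1]$, uses $\ell=q_t/(1-2q_t)$, where $q_t$ is the posterior computed from the prior $\theta$.\footnote{For $\theta=1/2$ the signal is unbounded at $t=0$. As usual, $\cD(1/2)$ stands for the limit $\theta\to1/2$. Weak limits of the POVMs that describe finitely many samples of $q_t$ make it a causal receiver.} For $\theta\in\{0,1\}$ we keep $q_t=\theta$, which gives Kennedy's receiver. Let
\[ \chi_\theta(p)=b(\pi)\left[\theta\,\frac p\pi+(1-\theta)\,\frac{1-p}{1-\pi}\right]. \]
These are exactly the affine functions that are non-negative on $[0,1]$ and equal $b(\pi)$ at $\pi$. The following restates Dolinar's calculation in terms of the true posterior.

\begin{lemma}\label{lem:dol}
Under $\cD(\theta)$,
\begin{align}\label{eq:chi}
b(p_t)=e^{-t/2}\chi_\theta(p_t).
\end{align}
For $t>0$ this equation has two roots, one on each side of $\pi$, and it determines the law of $p_t$. Conversely, every two-point law with mean $\pi$ and $E[b(p)]=b^*(t)$ arises in this way from exactly one $\theta$.
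\end{lemma}

\begin{proof}
Let $0<\theta<1$. The rates are $q^2/(1-2q)^2$ given $X=0$ and $(1-q)^2/(1-2q)^2$ given $X=1$, so a count sends $q$ to $1-q$. Between counts, $\log\frac q{1-q}$ has derivative $-1/(1-2q)$, so $\log b(q)$ has derivative $-1/2$. Thus $b(q_t)=b(\theta)e^{-t/2}$. In terms of the likelihood ratio $\Lambda=dP_1/dP_0$ on $\cF_t$, this reads $\sqrt\Lambda=e^{-t/2}(\theta\Lambda+1-\theta)$. Multiplying by $b(\pi)/(\pi\Lambda+1-\pi)$ gives \eqref{eq:chi}. For $\theta=0$ we have $\Lambda=e^{-t}$ before the first count and $p_t=1$ after it, and both satisfy \eqref{eq:chi}. The case $\theta=1$ is symmetric.

The function $b-e^{-t/2}\chi_\theta$ is strictly concave, positive at $\pi$ and non-positive at $0$ and $1$. It therefore has two roots, and their probabilities are fixed by the mean. For the converse, write the secant of $b$ through the two points as $e^{-t/2}\chi$. It is non-negative on $[0,1]$ by concavity, and $\chi(\pi)=e^{t/2}E[b(p)]=b(\pi)$.
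\end{proof}

Notice that $\chi_\pi$ is constant, so under $\cD(\pi)$ we have $b(p_t)=b^*(t)$ deterministically.

\subsection{A Known Horizon}

For $0\le\beta\le b(\pi)$ define
\[ V(\beta)=\min\left\{\int g\,d\mu:\ \int p\,d\mu=\pi,\ \int b\,d\mu=\beta\right\}, \]
where $\mu$ ranges over laws on $[0,1]$. By compactness the minimum is attained and $V$ is lower semicontinuous. It is also convex, and hence continuous. Since $V(0)=0$ and $V>0$ elsewhere, $V$ is strictly increasing.

\begin{prop}\label{prop:known}
For any objective and prior, $\bar g^*(T)=V(b^*(T))$. This value is attained by running Dolinar's receiver in at most two stages, with parameters that may depend on $T$.
\end{prop}

The two-stage structure is due to Nakahira and Usuda \cite{NU}, who used it for decision with erasures; see also \cite{Hayashi} for local realizations of three-outcome measurements. We include a short proof for general objectives in Appendix~\ref{app:known}. The proposition shows that any loss found below is caused by the unknown horizon alone.

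\section{Horizon-Free Receivers}

For $\tau\in[0,\infty]$, let $\cD(\theta,\tau)$ run $\cD(\theta)$ until time $\tau$, and balanced nulling afterwards. The convex-optimal strategy of \cite{KSK} is $\cD(\pi,\infty)$. For $\pi\le1/2$, their concave-optimal strategy is $\cD(1,\log\frac{1-\pi}\pi)$.

\begin{thm}\label{thm:free}
For any objective $g$ and prior $\pi$, a horizon-free causal receiver exists if and only if $\cD(\theta,\tau)$ is horizon-free for some $\theta\in[0,1]$ and $\tau\in[0,\infty]$.
\end{thm}

The key is that a two-valued posterior, reached without any loss in the Bhattacharyya parameter, determines the past.

\begin{lemma}\label{lem:past}
Suppose that a causal receiver has $E[b(p_t)]=b^*(t)$ for all $t\le T$, and that $p_T$ takes two values. Then there is a $\theta$ such that for all $t\le T$, $p_t$ has the same law as under $\cD(\theta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dol}, $e^{T/2}b(p_T)=\chi_\theta(p_T)$ for some $\theta$. Fix $t<T$ and $A\in\cF_t$. Apply Lemma~\ref{lem:stop} with $\sigma=t$ on $A$ and $\sigma=T$ elsewhere:
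\[ e^{t/2}E[b(p_t);A]+E[\chi_\theta(p_T);A^c]\ge b(\pi)=E[\chi_\theta(p_T)]. \]
As $\chi_\theta$ is affine and the posterior is a martingale, this gives $e^{t/2}E[b(p_t);A]\ge E[\chi_\theta(p_t);A]$. Since $A$ is arbitrary, $e^{t/2}b(p_t)\ge\chi_\theta(p_t)$ almost surely. Both sides have mean $b(\pi)$, so \eqref{eq:chi} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Only necessity needs proof. Take a horizon-free receiver, and let $\mu_t$ be the law of $p_t$. Since $V$ is strictly increasing, Lemma~\ref{lem:stop} and Proposition~\ref{prop:known} show that $E[b(p_t)]=b^*(t)$, and that $\mu_t$ attains $V(b^*(t))$, for all $t$.

Call $t>0$ a \emph{break} if $V$ is not affine in any neighborhood of $b^*(t)$. We claim that at a break, $p_t$ takes two values. It is not constant, because $b^*(t)<b(\pi)$. Suppose that the support of $\mu_t$ has at least three points. By strict concavity of $b$, the functions $1,p,b$ are linearly independent in $L^2(\mu_t)$. Hence some linear combination $h$ of them satisfies
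\[ \int h\,d\mu_t=\int ph\,d\mu_t=0,\qquad \int bh\,d\mu_t=1. \]
For small $|\epsilon|$, the law $(1+\epsilon h)\mu_t$ shows that
\[ V(b^*(t)+\epsilon)\le V(b^*(t))+\epsilon\int gh\,d\mu_t . \]
As this holds for both signs of $\epsilon$, convexity forces equality. Thus $t$ is not a break, which proves the claim.

By Lemma~\ref{lem:past}, up to any break the laws $\mu_t$ are those of some $\cD(\theta)$. The value of $\theta$ is the same for all breaks, since it is determined by $\mu_t$ at any small $t>0$. Let $\tau$ be the supremum of the breaks; if there are none, let $\tau=0$ and choose any $\theta$. The set of breaks is closed in $(0,\infty)$, so $\cD(\theta)$ is optimal at every finite $t\le\tau$. If $\tau<\infty$, then $V$ is linear on $[0,b^*(\tau)]$, so
\[ \bar g^*(t)=e^{-(t-\tau)/2}\,\bar g^*(\tau),\qquad t\ge\tau. \]
This is exactly the performance of balanced nulling started at time $\tau$.
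\end{proof}

We now make the condition explicit in three cases.

\begin{corol}\label{cor:sym}
Let $g=\phi(b)$ be admissible, let $\pi=1/2$, and let $\check\phi$ be the lower convex envelope of $\phi$ on $[0,1/2]$. A horizon-free receiver exists if and only if, for some $\beta_0\in[0,1/2]$, the envelope $\check\phi$ is linear on $[0,\beta_0]$ and equals $\phi$ on $[\beta_0,1/2]$.
\end{corol}

\begin{proof}
Every law of $b(p)$ is induced by a symmetric law of $p$, so $V=\check\phi$. If the condition holds, then $\cD(1/2,\tau)$ with $b^*(\tau)=\beta_0$ is horizon-free. Conversely, for a horizon-free receiver, Jensen's inequality $E[\check\phi(b(p_t))]\ge\check\phi(b^*(t))$ holds with equality. At a break this forces $b(p_t)$ to be deterministic. Hence we may take $\theta=1/2$ in the proof above, and the condition holds with $\beta_0=b^*(\tau)$.
\end{proof}

Convex-admissible and concave-admissible objectives fall under the two extreme cases, $\beta_0=0$ and $\beta_0=1/2$.

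\begin{corol}\label{cor:finite}
Let the objective $g$ be the minimum of finitely many affine functions. Let $\tilde g(p)=\min\{\kappa_1p,\ \kappa_0(1-p)\}$ retain only its first and last pieces. For any prior, a horizon-free receiver for $g$ exists if and only if $g$ and $\tilde g$ have the same optimal value at every horizon.
\end{corol}

\begin{proof}
Up to a constant factor, $E[\tilde g(p)]$ is the error probability under a modified prior. Hence some $\cD(\theta)$ is horizon-free for $\tilde g$. As $g\le\tilde g$, this proves sufficiency.

Conversely, let $\cD(\theta,\tau)$ be horizon-free for $g$. Kennedy's receiver gives $\bar g^*(t)\le\kappa_1e^{-t}$, so $\tau=\infty$. For $t>0$, an optimal law has no atom at a corner of $g$. Indeed, splitting such an atom into two at distance $\epsilon$ would lower $\int g\,d\mu$ by order $\epsilon$, and change $\int b\,d\mu$ by only $O(\epsilon^2)$, whereas $V$ is locally Lipschitz. The two roots of \eqref{eq:chi} are continuous in $t$, and tend to $0$ and $1$. They therefore always lie in the first and last pieces, where $g=\tilde g$. Thus the optimal values agree for $t>0$, and by continuity also at $t=0$.
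\end{proof}

In particular, with a uniform prior there is no horizon-free receiver for $g_a$ once $e^a>2$, that is, once erasing is better than guessing.

\begin{corol}\label{cor:renyi}
Let $h_\alpha$ be the binary R\'enyi entropy of order $\alpha\in[0,\infty]$, and let $\alpha^*=(\sqrt7-1)/2\approx0.823$. Then $h_\alpha$ is convex-admissible if and only if $\alpha\ge\alpha^*$. For $\pi=1/2$, a horizon-free receiver exists if and only if $\alpha\le1/2$ or $\alpha\ge\alpha^*$.
\end{corol}

This is proved in Appendix~\ref{app:renyi}. It corrects a remark in \cite{KSK}, according to which no order in $(1/2,1)$ is convex-admissible.

\section{The Price of an Unknown Horizon}

For $K\ge1$ and $C\ge0$, we say that a causal receiver is \emph{$(K,C)$-competitive} for $(g,\pi)$ if it satisfies \eqref{eq:comp}. Without loss of generality, $\pi\le1/2$.

\begin{thm}\label{thm:price}
\leavevmode
\begin{enumerate}
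\item The nulling receiver with $x_0(t)=t/3$ and $x_1(t)=2t/3$ is $\big(\frac32,\ \frac32\log\frac{9(1-\pi)}{4\pi}\big)$-competitive for every symmetric concave objective. There is a symmetric concave objective for which, whatever the prior, no causal receiver is $(K,C)$-competitive with $K<3/2$.
\item Balanced nulling is $(2,\ 2\log2)$-competitive for every concave objective. There is a concave objective for which, whatever the prior, no causal receiver is $(K,C)$-competitive with $K<2$.
\end{enumerate}
\end{thm}

For the converse parts, we first show that the posterior cannot leave the uncertain region faster than it does under $\cD(\pi)$.

\begin{lemma}\label{lem:grid}
Fix a causal receiver and $y\ge0$, and let $f(t)=\Pr(b(p_t)>y)$. For any times $t_j=t_0+j\delta$, $j=0,\ldots,n$, with $t_0\ge0$ and $\delta>0$,
\[ b(\pi)\le y\Big[e^{t_0/2}+(e^{\delta/2}-1)\sum_{j<n}e^{t_j/2}f(t_j)\Big]+e^{t_n/2}f(t_n). \]
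\end{lemma}

\begin{proof}
Let $\sigma$ be the first $t_j$ with $b(p_{t_j})\le y$, or $t_n$ if there is none. By Lemma~\ref{lem:stop}, $b(\pi)\le yE[e^{\sigma/2}]+e^{t_n/2}f(t_n)$. Now write
\[ E[e^{\sigma/2}]=e^{t_0/2}+\sum_{j<n}\big(e^{t_{j+1}/2}-e^{t_j/2}\big)\Pr(\sigma>t_j), \]
and use $\Pr(\sigma>t_j)\le f(t_j)$.
\end{proof}

\begin{thm}\label{thm:area}
For any admissible objective $g=\phi(b)$, any prior, any causal receiver and any $T\ge0$,
\[ \int_T^\infty e^{t/2}\,\bar g(t)\,dt\ \ge\ \int_T^\infty e^{t/2}\,\phi(b^*(t))\,dt , \]
where the integrals may be infinite. Dolinar's receiver $\cD(\pi)$ achieves equality.
\end{thm}

\begin{proof}
Equality for $\cD(\pi)$ is immediate. The function $\phi(\beta)$ is a non-negative mixture of the indicators $\mathbbm 1_{\beta>y}$, $y\ge0$, so it suffices to prove the inequality for one of them. We may assume that $I=\int_T^\infty e^{t/2}f(t)\,dt$ is finite. Fix $\delta>0$. Averaging over $t_0\in[T,T+\delta)$, we find a $t_0$ with $\sum_{j\ge0}e^{t_j/2}f(t_j)\le I/\delta$. In particular, the terms of this series tend to zero. Letting $n\to\infty$ and then $\delta\to0$ in Lemma~\ref{lem:grid} gives
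\[ b(\pi)\le y\,(e^{T/2}+I/2). \]
Thus $y>0$ and $I\ge2\max\{b(\pi)/y-e^{T/2},0\}$, which is the integral of $e^{t/2}\mathbbm 1_{b^*(t)>y}$ over $[T,\infty)$.
\end{proof}

A classical analogue appears in Zhong's work on information acquisition under a flow constraint, where a deterministic decision time is the least dispersed one \cite{Zhong}.

Let us apply the theorem to decision with erasures \eqref{eq:ga}. Since $\min\{p,1-p\}\ge b(p)^2$, we have $g_a(p)=1$ whenever $b(p)>e^{-a/2}$. Hence every causal receiver satisfies
\begin{align}\label{eq:area}
\int_0^\infty e^{t/2}\,\bar g_a(t)\,dt\ge2\big(b(\pi)e^{a/2}-1\big).
\end{align}
On the other hand, balanced nulling and Kennedy's receiver show that
\begin{align}\label{eq:upper}
\bar g_a^*(T)\le\min\{e^{-T/2},\ e^{a-T}\},
\end{align}
and the corresponding integral of this bound is only $2a+2$. With a uniform prior, every causal receiver therefore has $\sup_t\bar g_a(t)/\bar g_a^*(t)\ge(e^{a/2}-2)/(2a+2)$. The hard objectives in Theorem~\ref{thm:price} combine such problems at widely separated scales.

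\begin{proof}[Proof of Theorem~\ref{thm:price}]
In the two direct parts, $p$ is the posterior of an arbitrary POVM on $[0,T]$. In the two converse parts, $a_k=2^{4^k}$ for $k\ge1$, so that $a_{k+1}=a_k^4$.

\emph{Symmetric case, direct part.} By \eqref{eq:null}, $\bar g(t)=G(u_0,v_0)$ with $u_0=(1-\pi)e^{-t/3}$ and $v_0=\pi e^{-2t/3}$. Let $u=\max\{p,1-p\}$ and $v=\min\{p,1-p\}$, so that $g(p)=G(u,v)$ by symmetry. We have
\[ \min\left\{\frac u{u_0},\frac v{v_0}\right\}\ge\frac{\sqrt{uv}}{u_0}-\frac{v_0}{4u_0^2}\,u\ge\frac{b(p)}{u_0}-\frac12 . \]
The first inequality follows from $u\ge\sqrt{uv}$ for the first entry, and from the inequality of arithmetic and geometric means for the other. The second holds since $u\le1$ and $v_0/(4u_0^2)=\pi/(4(1-\pi)^2)\le1/2$. By \eqref{eq:G} and Lemma~\ref{lem:stop},
\[ E[g(p)]\ge\bar g(t)\left[\sqrt{\frac\pi{1-\pi}}\;e^{t/3-T/2}-\frac12\right]. \]
The bracket equals $1$ at $t=\frac32T+\frac32\log\frac{9(1-\pi)}{4\pi}$.

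\emph{Symmetric case, converse.} Let $g=\sum_ke^{-\sqrt{a_k}}g_{a_k}$, which is a symmetric concave objective. The weights sum to less than $1$, and $g_a\le1$ is non-decreasing in $a$. Hence for $a=a_k$,
\[ e^{-\sqrt a}g_a\le g\le g_a+2e^{-a^2}. \]
Suppose that a receiver is $(K,C)$-competitive with $K<3/2$. We apply Lemma~\ref{lem:grid} with $y=e^{-a/2}$, $t_j=Kj+C$ and $n=8a$. For $j\le n\le a^2$, the last display and \eqref{eq:upper} give
\[ f(t_j)\le\bar g_a(t_j)\le e^{\sqrt a}\,\bar g^*(j)\le3e^{\sqrt a}\min\{e^{-j/2},e^{a-j}\}. \]
Consequently,
\[ e^{t_j/2}f(t_j)\le3e^{C/2+\sqrt a}\min\big\{e^{(K-1)j/2},\ e^{a-(1-K/2)j}\big\}. \]
The last minimum is largest at $j=2a$, where it equals $e^{(K-1)a}$. At $j=n$ it is at most $e^{-a}$. The lemma thus yields
\[ b(\pi)=O\big(a\,e^{\sqrt a-(3/2-K)a}\big)+O\big(e^{\sqrt a-a}\big), \]
with constants that depend only on $K$ and $C$. Letting $k\to\infty$ gives a contradiction.

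\emph{General case, direct part.} Balanced nulling has $\bar g(t)=g(\pi)e^{-t/2}$. Let $U=(1-p)/(1-\pi)$ and $W=p/\pi$. Both have mean $1$, so Lemma~\ref{lem:stop} and the Cauchy--Schwarz inequality give
\[ e^{-T}\le\big(E\sqrt{UW}\big)^2\le E[\min\{U,W\}]\,E[\max\{U,W\}]\le2E[\min\{U,W\}]. \]
By \eqref{eq:G}, $E[g(p)]\ge g(\pi)e^{-T}/2=\bar g(2T+2\log2)$.

\emph{General case, converse.} For $c,d\ge0$, let $g_{c,d}\le1$ be the concave objective whose homogeneous extension is
\[ G_{c,d}(u,v)=\min\{u+e^{-d}v,\ e^{c+d}u,\ e^cv\}. \]
This is the extension of $g_{c+d}$, evaluated at $(u,e^{-d}v)$. Put $w=1-\pi+\pi e^{-d}\le1$ and $\pi'=\pi e^{-d}/w$. The performance of any receiver for $(g_{c,d},\pi)$ is then $w$ times its performance for $(g_{c+d},\pi')$. As $w\,b(\pi')=b(\pi)e^{-d/2}$, the bound \eqref{eq:area} gives
\[ \int_0^\infty e^{t/2}\,\bar g_{c,d}(t)\,dt\ge2\big(b(\pi)e^{c/2}-1\big). \]
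Now take $c_k=a_{2k}$, $d_k=a_{2k+1}$ and $g=\sum_ke^{-c_k/2}g_{c_k,d_k}$. Summing the last bound over $k$, every causal receiver has
\begin{align}\label{eq:diverge}
\int_0^\infty e^{t/2}\,\bar g(t)\,dt=\infty .
\end{align}

We next bound the optimum. For $T>2$, the interval $[\sqrt T,2T]$ contains at most one of the numbers $a_n$. There are thus two cases.
\begin{itemize}
\item If it contains no $c_k$, use Kennedy's receiver with $x_1=T$. For $c_k<\sqrt T$, the performance for $g_{c_k,d_k}$ is at most $e^{c_k-T}\le e^{\sqrt T-T}$. The terms with $c_k>2T$ have total weight at most $2e^{-T}$.
\item If it contains no $d_k$, use Kennedy's receiver with $x_0=T$. For $d_k<\sqrt T$, the performance for $g_{c_k,d_k}$ is at most $e^{c_k+d_k-T}\le e^{2\sqrt T-T}$. For $d_k>2T$, it is at most $e^{-T}+e^{-d_k}\le2e^{-T}$.
\end{itemize}
Hence $\bar g^*(T)=O(e^{2\sqrt T-T})$. A $(K,C)$-competitive receiver would have $\bar g(t)\le e^{-t/K+O(\sqrt t)}$ as $t\to\infty$. For $K<2$ this contradicts \eqref{eq:diverge}.
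\end{proof}

Notice that the receivers in the direct parts do not depend on $g$, while those in the converse parts may be tailored to it. In the worst case, then, a receiver that does not know the horizon cannot improve the factor by knowing the objective. The role of nulling receivers is in fact not limited to the worst case.

\begin{thm}\label{thm:null}
For every causal receiver there is a nulling receiver whose performance $\bar g_{\rm N}$ satisfies
\[ \bar g_{\rm N}\big(t+35\log(t+2)\big)\le\bar g(t) \]
for all $t\ge0$, all priors and all concave objectives.
\end{thm}

The proof appears in Appendix~\ref{app:null}; we have not tried to optimize the constant. For any individual concave objective, the theorem reduces the infimum of the factors $K$ in \eqref{eq:comp} to a deterministic problem: the choice of a monotone path $(x_0(t),x_1(t))$ in \eqref{eq:null}.

\section{Conclusion}

For two coherent states, a known horizon lets Dolinar-type receivers reach the quantum optimum for every objective. Optimality at all horizons is much more restrictive. It can be achieved only when Dolinar's receiver followed by balanced nulling achieves it. Otherwise, the worst-case price is a factor of $3/2$ in energy for symmetric concave objectives, and $2$ for general concave ones. Any two distinct non-orthogonal pure states are isometric to a pair of coherent pulses. Hence the same two factors apply to the number of copies in online discrimination of pure states, with an additive constant that also depends on the overlap.

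Our guarantees include an additive constant, which matters for weak pulses. We do not know whether receivers tailored to the objective can achieve the factors $3/2$ (for a uniform prior) and $2$ with $C=0$. It would also be interesting to find the corresponding factors for more than two states, or in the presence of dark counts.

\begin{appendices}

\section{Two-Stage Receivers}\label{app:known}

Here we prove Proposition~\ref{prop:known}. Any POVM on $[0,T]$ has $E[b(p)]\ge b^*(T)$, and $V$ is increasing. Hence $E[g(p)]\ge V(b^*(T))$.

For achievability, let $T>0$. A lower semicontinuous linear functional on a compact convex set attains its minimum at an extreme point. The extreme laws under two moment constraints have at most three atoms \cite{Winkler}. Thus $V(b^*(T))$ is attained by a law $\mu$ with two or three atoms. If there are two, Lemma~\ref{lem:dol} realizes $\mu$ in one stage.

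Suppose that there are three. Consider the triangle in the $(p,\beta)$-plane whose vertices are the points of the graph of $b$ above the atoms. It contains $z=(\pi,b^*(T))$ in its interior. Let $\rho(p,\beta)=\beta/b(p)$ on the triangle, with $\rho=0$ at $(0,0)$ and $(1,0)$ if these are vertices. This function is continuous, since $b$ has infinite slope at $0$ and $1$. It takes values in $[0,1]$, and equals $1$ only at vertices.

Rotate a chord of the triangle about $z$. Half a turn interchanges its endpoints, so in some position $\rho$ has the same value $r$ at both. The chord is then a secant of the graph of $rb$, and concavity gives $r>\rho(z)=e^{-T/2}$. Write $r=e^{-(T-S)/2}$, with $0<S\le T$. The line containing the chord is non-negative over $[0,1]$ and passes through $z$. It is therefore the graph of $e^{-T/2}\chi_\theta$ for some $\theta$.

Run $\cD(\theta)$ until time $S$. By \eqref{eq:chi}, the point $(p_S,rb(p_S))$ is an endpoint of the chord. If $S=T$, it is a vertex. Otherwise it lies inside a side of the triangle. In that case Lemma~\ref{lem:dol}, with prior $p_S$ and duration $T-S$, gives a second stage that ends at the two vertices of this side. The final posterior is supported on the atoms of $\mu$, has mean $\pi$, and satisfies $E[b(p_T)]=b^*(T)$. Its law is therefore $\mu$.

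\section{R\'enyi Entropies}\label{app:renyi}

Here we prove Corollary~\ref{cor:renyi}. By \cite[Corollary 1]{KSK}, $h_\alpha$ is convex-admissible for $\alpha\ge1$ and concave-admissible for $\alpha\le1/2$. In both ranges the condition of Corollary~\ref{cor:sym} holds. The function $h_0$ is constant on $(0,1)$, and is not convex-admissible.

Let $0<\alpha<1$, and write $h_\alpha=\phi(b)$. If $\alpha>1/2$, then $h_\alpha(p)=O(p^\alpha)$ as $p\to0$, so $\phi(\beta)/\beta\to0$. Since $\check\phi=V$ is positive away from $0$, it cannot be linear on an interval $[0,\beta_0]$ with $\beta_0>0$. For these orders, then, a horizon-free receiver exists exactly when $\phi$ is convex. It remains to show that $\phi$ is convex if and only if $\alpha\ge\alpha^*$.

Put $\gamma=1-\alpha$ and $x=\frac12\log\frac{1-p}p>0$. Then
\[ b=\frac1{2\cosh x},\qquad h_\alpha=\frac1\gamma\big[\log(2\cosh\alpha x)-\alpha\log(2\cosh x)\big]. \]
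Differentiating both with respect to $x$ gives $\phi'(b)=\frac{2\alpha}\gamma F(x)$, where
\[ F(x)=\frac{\sinh(\gamma x)\cosh x}{\sinh x\,\cosh(\alpha x)}=\frac{\sum_{n\text{ odd}}A_nx^n/n!}{\sum_{n\text{ odd}}B_nx^n/n!}, \]
\[ A_n=(1+\gamma)^n-(1-\gamma)^n,\qquad B_n=(1+\alpha)^n+(1-\alpha)^n. \]
As $b$ decreases in $x$, the function $\phi$ is convex if and only if $F$ is non-increasing.

Let $r_n=A_n/B_n$. Direct expansion shows that $A_nA_{n+4}\le A_{n+2}^2$ and $B_nB_{n+4}\ge B_{n+2}^2$. Hence $r_{n+2}/r_n$ is non-increasing along odd $n$. Its first value is
\[ \frac{r_3}{r_1}=\frac{3+(1-\alpha)^2}{1+3\alpha^2}, \]
which is at most $1$ exactly when $2\alpha^2+2\alpha-3\ge0$, that is, when $\alpha\ge\alpha^*$. As in the classical criterion for ratios of power series \cite{BK}, $F'(x)$ has the sign of
\[ \sum_{\substack{m<n\\ m,n\text{ odd}}}(n-m)(r_n-r_m)\frac{B_mB_n}{m!\,n!}\,x^{m+n-1}. \]
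If $\alpha\ge\alpha^*$, the sequence $r_n$ is non-increasing, and every term is non-positive. If $\alpha<\alpha^*$, the lowest-order term is positive, so $F$ increases near $0$.

\section{Reduction to Nulling}\label{app:null}

Here we prove Theorem~\ref{thm:null}. For an integer $k\ge1$, let $\Lambda_k\in[0,\infty]$ be the likelihood ratio on $\cF_k$, and let $\epsilon_k=e^{-k}(k+1)^{-30}$. Partition $\Omega$ into \emph{cells of time $k$}. These are the two outer cells $\{\Lambda_k\le\epsilon_k\}$ and $\{\Lambda_k\ge1/\epsilon_k\}$, and $\lceil2\log(1/\epsilon_k)\rceil$ inner cells, on each of which $\Lambda_k$ varies by a factor of at most $e$. There are at most $65k$ cells of time $k$, and thus at most $65k^2$ of times up to $k$.

Say that a record \emph{fails at $k$} if it belongs to two cells $A,A'$, possibly equal, of times up to $k$, such that $P_0(A)P_1(A')\le\epsilon_k$. For such a pair, concavity of $b$ gives
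\[ E[b(p_k);A\cap A']\le b(\pi)\sqrt{P_0(A\cap A')P_1(A\cap A')}\le b(\pi)\sqrt{\epsilon_k}. \]
Suppose that every record fails by some fixed time $n$. The first failure time $\sigma$ then satisfies
\[ E\big[e^{\sigma/2}b(p_\sigma)\big]\le b(\pi)\,65^2\sum_{k\ge1}k^4(k+1)^{-15}<b(\pi), \]
as the sum is below $4\cdot10^{-5}$. This contradicts Lemma~\ref{lem:stop}. So for each $n$, some record has not failed by time $n$. Since there are finitely many cells of each time, K\"onig's lemma yields an infinite sequence $A_1,A_2,\ldots$, with $A_k$ a cell of time $k$, such that
\[ P_0(A_j)P_1(A_{j'})>\epsilon_k\quad\text{whenever } j,j'\le k. \]
An outer cell $A$ of time $k$ has $P_0(A)P_1(A)\le\epsilon_k$, so every $A_k$ is an inner cell.

For $i\in\{0,1\}$, let $\xi_{i,k}=1+\max_{j\le k}\log(1/P_i(A_j))$. Both sequences are non-decreasing, and
\[ \xi_{0,k}+\xi_{1,k}\le k+30\log(k+1)+2. \]
Choose a nulling schedule $(x_0,x_1)$ that passes through all the points $(\xi_{0,k},\xi_{1,k})$. This choice depends on neither $\pi$ nor $g$. For concave $g$, \eqref{eq:null} and the monotonicity of $G$ give
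\[ \bar g_{\rm N}\big(k+30\log(k+1)+2\big)\le e^{-1}G\big((1-\pi)P_0(A_k),\ \pi P_1(A_k)\big). \]
On the other hand, $\Lambda_k\ge e^{-1}P_1(A_k)/P_0(A_k)$ on $A_k$, so
\[ \bar g(k)\ge\int_{A_k}G(1-\pi,\ \pi\Lambda_k)\,dP_0\ge e^{-1}G\big((1-\pi)P_0(A_k),\ \pi P_1(A_k)\big). \]
For real $t\ge0$, take $k=\lfloor t\rfloor+1$. Since $\bar g$ and $\bar g_{\rm N}$ are non-increasing, and $3\le5\log(t+2)$, the theorem follows.

\end{appendices}

\end{document}
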